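# VC-Dimension of Decision Rules and Full Decision Trees, and a Disproof of the k-Base Conjecture

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine the VC-dimension of decision rules and of full decision trees on $d$ binary features, with an error per node that tends to zero. Rules with at most $k$ conditions have VC-dimension $k(\log_2(ed/k)+o(1))$ as $k$ and $d/k$ grow. The full tree with height $h$ and $N=2^h-1$ nodes has VC-dimension $N(\log_2(d-h)+\frac12+o(1))$ as $h$ and $d-h$ grow. The first result also resolves a problem in extremal set theory. A $k$-base is a family of sets such that every subset of an $n$-element set is a union of at most $k$ members. Extending a conjecture of Erdős, Frein, Lévêque and Sebő conjectured that a smallest $k$-base is obtained by cutting the ground set into $k$ equal parts, which gives about $k2^{n/k}$ members. We prove that the minimum is $(1/e+o(1))\,k2^{n/k}$. The conjecture therefore fails whenever $k$ and $n/k$ exceed an absolute constant.**

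***Index Terms*—VC-Dimension, Decision Trees, Decision Rules, Extremal Set Theory, Probabilistic Method**

## I. Introduction

A decision tree generalizes well only if its size is matched to the amount of data. Structural risk minimization [1] makes this match through a penalty that grows with the Vapnik-Chervonenkis (VC) dimension, the largest number of points on which a hypothesis class produces every labeling. Yıldız [2] pointed out that no explicit formula for this quantity was available for decision trees. He proved lower bounds, found them to be within one of the exact values on small trees, and used them for pruning.

We study two basic classes on $d$ binary features. A *rule* of length at most $k$ is a conjunction of at most $k$ features or negated features, that is, one root-to-leaf path of a tree. A *full tree* of height $h$ has $N=2^h-1$ decision nodes and $2^h$ leaves, with the features and the leaf labels chosen freely. All logarithms are to base 2. The logarithm of the number of hypotheses bounds the VC-dimension from above, and we call it the *counting bound*. The closest earlier results are these.

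- The VC-dimension of trees with $N$ nodes lies between $\Omega(N)$ and $O(N\log d)$ [3]. For trees of bounded rank it is known exactly [4].
- A single node has VC-dimension $\lfloor\log(d+1)\rfloor+1$, and the full tree has VC-dimension at least $2^{h-1}(\lfloor\log(d-h+2)\rfloor+1)$ [2].
- Rules of length at most $k$ have VC-dimension at least $k\lfloor\log(d/k)\rfloor$ [5]. Rules of unrestricted length have VC-dimension $d$ for $d\ge2$ [6].
- For continuous features, the value for a single node is known exactly, and $O(N\log(Nd))$ is a general upper bound [7]. Categorical features are treated in [8].

The lower bounds in [2] and [5] give each part of the classifier its own group of sample points. For rules, the question whether this is optimal is a known problem of extremal set theory.

Call a family of subsets of $[n]=\{1,\dots,n\}$ a *$k$-base* if every subset of $[n]$ is a union of at most $k$ members. Let $b(n,k)$ be the least size of a $k$-base. Reading the members as features shows that $b(n,k)\le d$ exactly when disjunctions of at most $k$ out of $d$ features shatter $n$ points.

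The *canonical* $k$-base cuts $[n]$ into $k$ parts of sizes as equal as possible and takes all nonempty subsets of each part. It has at least $k(2^{n/k}-1)$ members. Erdős conjectured that it is optimal for $k=2$ (see [9]). Frein, Lévêque and Sebő [10] conjectured the same for every $k$ (see also [11, Conjecture 3]) and proved it for $n\le3k$. When the unions must be disjoint, Ellis [12] proved the lower bound $(1-o(1))k2^{n/k}$ for fixed $k$. In that setting, Ellis and Sudakov [11] proved exact optimality for $k=2$ and large $n$, and for $k\ge3$ and large multiples $n$ of $k$.

In this work, we first show that overlapping unions save a factor of $e$, and no more:

$$b(n,k)=\left(\frac1e+o(1)\right)k\,2^{n/k}\qquad\text{as }\min(k,n/k)\to\infty.\tag{1}$$

This disproves the conjecture of Frein, Lévêque and Sebő on $k$-bases. It also gives the VC-dimension of rules as $k(\log(ed/k)+o(1))$.

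Next, we show that the VC-dimension $F(h,d)$ of the full tree satisfies

$$F(h,d)=N\left(\log(d-h)+\frac12+o(1)\right)\qquad\text{as }\min(h,d-h)\to\infty.\tag{2}$$

Asymptotically this is twice the bound of [2], and it differs from the counting bound by $o(1)$ per node. Neither (1) nor (2) requires any relation between the two growing parameters.

The starting observation is that the union of $k$ independent random sets of density $1-2^{-1/k}$ is exactly uniform. Random features can therefore share all the sample points without waste. A union bound over all $2^n$ labelings, however, costs a factor of order $n$ in the number of hypotheses, which is too much when $n$ is very large compared with $k$. We avoid this cost in two steps. First, we construct a bounded number of pools of features such that every labeling is realized by a guaranteed fraction of the tuples of pools. Second, we add a bounded number of random points, on which the freedom to choose among these tuples is used to fit further labels.

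Several ingredients come from earlier work. The random features and the information inequalities in Section II follow random coding and resolvability for multiple-access channels [13], [14]. Lemma 3 is a weighted form of Littlestone's construction [5]. Repairing a random partial cover by a structured one [15], and lengthening a short cover at almost the same density [16], are both known techniques for covering codes. The union bound in Theorem 2 resembles the random construction of hitting sets for combinatorial rectangles (see [17]).

Section II collects facts about random samples, and Section III proves a general lower bound. Section IV applies it to rules and $k$-bases, and Section V applies it to full trees. Section VI concludes.

## II. Random Samples with Binary Features

We write a sample of $n$ points as a matrix with $n$ rows, so features and labelings are both *columns* in $\{0,1\}^n$. Boolean functions act on columns row by row. A *pool* is a set of columns. It *realizes* $y$ with $g$ if $y=g(a_1,\dots,a_r)$ for some columns $a_i$ of the pool, not necessarily distinct.

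For a family $\mathcal G$ of Boolean functions, let $\mathrm{VC}(\mathcal G,d)$ be the largest $n$ such that some pool of at most $d$ columns realizes every $y\in\{0,1\}^n$ with some $g\in\mathcal G$. This is the VC-dimension of the class obtained by substituting features into the members of $\mathcal G$.

We write $H$ for entropy, $I$ for mutual information, and $H_2$ for the binary entropy function.

*Definition 1:* Let $r\ge2$ and $\gamma=1/(16r^2)$. A nonempty family $\mathcal G$ of at most $(2r)^r$ Boolean functions on $\{0,1\}^r$ is *regular of arity $r$* if there is $p\in(0,1)$ such that, for independent Bernoulli$(p)$ bits $X=(X_1,\dots,X_r)$,

- (R1) $\Pr(g(X)=1)=1/2$ for every $g\in\mathcal G$;
- (R2) $\Pr(g(X)\ne g'(X))\ge\gamma$ for all distinct $g,g'\in\mathcal G$;
- (R3) $I(g(X);X_J)\le |J|/r-\gamma$ for every $g\in\mathcal G$ and every $\emptyset\ne J\subsetneq[r]$.

Fix such a family. A *random column* of length $m$ has independent Bernoulli$(p)$ entries, and $\nu$ denotes its distribution. A *random array* $A$ consists of $r$ independent random columns. By (R1), $g(A)$ is uniform on $\{0,1\}^m$. Put $\theta=2^{m/r}$.

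For a given array $A$, let $\omega_{g,J}(A)$ be the probability that the output $g(A)$ is unchanged when the columns outside $J$ are redrawn at random. We call the pair $(g,A)$ *good* if

- (G1) $g'(A)\ne g(A)$ for every other $g'\in\mathcal G$, and
- (G2) $\omega_{g,J}(A)\le 2^{-m}\,\theta^{|J|}\,2^{-\gamma m/2}$ for every $\emptyset\ne J\subsetneq[r]$.

Set

$$\eta=\eta(r,m)=2(2r)^{2r}\exp(-\gamma^2m/48).\tag{3}$$

A labeling $z\in\{0,1\}^m$ is *typical* if $\Pr((g,A)\text{ is good}\mid g(A)=z)\ge1-\eta$ for every $g\in\mathcal G$.

*Lemma 1:* The fraction of labelings that are not typical is at most $\eta$.

*Proof:* Fix $g$. By (R2), condition (G1) fails with probability at most $(2r)^re^{-\gamma m}$.

For fixed $J$, the quantity $-\log\omega_{g,J}(A)$ is a sum of $m$ independent copies of a nonnegative variable $Z$. Here $Z$ is minus the logarithm of the conditional probability, given $X_J$, of the observed value of $g(X)$. Thus

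$$\mathbb EZ=H(g(X)\mid X_J)\ge1-|J|/r+\gamma,\qquad \mathbb EZ^2\le2\max_{0<x\le1}x\log^2x<3.$$

If (G2) fails for $J$, the sum is at least $\gamma m/2$ below its mean. Since $Z\ge0$, for $x\ge0$ we have

$$\mathbb Ee^{-xZ}\le1-x\,\mathbb EZ+\tfrac32x^2\le\exp\left(-x\,\mathbb EZ+\tfrac32x^2\right).$$

The exponential Markov inequality with $x=\gamma/6$ bounds the probability of this failure by $e^{-\gamma^2m/24}$.

Altogether, $(g,A)$ is not good with probability at most $2(2r)^re^{-\gamma^2m/24}$. Since $g(A)$ is uniform, Markov's inequality and a union bound over $g$ bound the atypical fraction by

$$2(2r)^{2r}e^{-\gamma^2m/24}/\eta=e^{-\gamma^2m/48}\le\eta.\qquad\blacksquare$$

*Lemma 2:* Let $A$ and $A'$ be random arrays that share $j$ columns in prescribed positions, where $0<j<r$ and the $2r-j$ columns involved are independent. For all $g,g'\in\mathcal G$ and $z\in\{0,1\}^m$,

$$\Pr\big(g(A)=g'(A')=z\text{ and }(g',A')\text{ is good}\big)\le4^{-m}\,\theta^j\,2^{-\gamma m/2}.$$

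*Proof:* The event $g(A)=z$ has probability $2^{-m}$. Condition on $A$, and let $J$ be the set of positions of the shared columns in $A'$. The conditional probability that $g'(A')=z$ equals $\omega_{g',J}(A')$ for every completion $A'$ with output $z$. Either no such completion is good, or (G2) bounds this probability by $2^{-m}\theta^j2^{-\gamma m/2}$. ■

The next lemma shows that labelings which are exceptional on a short block of rows can be realized cheaply.

*Lemma 3:* Let $g$ belong to a regular family of arity $r$. Let $W$ be a set of at most $n/r$ of the $n$ rows, and let $U\subseteq\{0,1\}^W$ have density at most $\varepsilon\in(0,1]$. Some pool of at most $4r\varepsilon^{1/r}2^{n/r}$ columns realizes with $g$ every $y\in\{0,1\}^n$ whose restriction to $W$ lies in $U$.

*Proof:* Assume $U\ne\emptyset$. Put $v=\lceil n/r\rceil$ and $\sigma=\lfloor\log(1/\varepsilon)/r\rfloor$. Since $\varepsilon\ge2^{-|W|}$, we have $0\le\sigma\le v$. Partition the rows into zones $Z_1,\dots,Z_r$ with

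$$W\subseteq Z_1,\qquad |Z_1|\le v+(r-1)\sigma,\qquad |Z_i|\le v-\sigma\quad(i>1).$$

Because $\varepsilon\le2^{-r\sigma}$, the labelings in question have at most $2^{v-\sigma}$ different restrictions to each zone.

By (R1) and (R3), $g$ depends on all of its arguments. For each $i$, choose an input $x^{(i)}$ at which flipping argument $i$ changes $g$. Given $y$, define the column $a_i$ as follows. On $Z_j$ with $j\ne i$, it is constantly $x^{(j)}_i$. On $Z_i$, it is $y$ or the complement of $y$, whichever makes $g$ output $y$ there.

Then $g(a_1,\dots,a_r)=y$, and $a_i$ depends only on the restriction of $y$ to $Z_i$. Hence at most $r2^{v-\sigma}\le4r\varepsilon^{1/r}2^{n/r}$ columns are used in all. ■

## III. A General Lower Bound on the VC-Dimension

We now consider several pools $P_c$, indexed by *colors* $c$. A tuple $(g,c_1,\dots,c_r)$ *solves* $y$ if $y=g(a_1,\dots,a_r)$ for some $a_i\in P_{c_i}$.

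Suppose that the pools have size $\lambda2^w$ and the columns have length $rw$. Then a tuple solves at most a fraction $\lambda^r$ of the labelings, so an average labeling is solved by at most a fraction $\lambda^r$ of the tuples. Our first theorem almost attains this for every labeling, with a number of colors that does not depend on $w$.

*Theorem 1:* Let $\mathcal G$ be regular of arity $r$, and let $\delta>0$. There are $\lambda\in(0,1)$ and an integer $K$ with the following property. For every large $w$ there are pools $P_1,\dots,P_K\subseteq\{0,1\}^{rw}$, each of size at most $(1+\delta)\lambda2^w$, such that for every $g\in\mathcal G$ and every $y\in\{0,1\}^{rw}$, the tuple $(g,c)$ solves $y$ for at least a fraction $\lambda^r$ of all $c\in[K]^r$.

*Proof:* Choose $\alpha\in(0,1/4)$ with $1+\alpha\le(1+\delta)(1-3\alpha)$, and put $\lambda=\alpha(1-3\alpha)$. Choose an integer $Q\ge r^2/\alpha^2$ so large that

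$$\varepsilon:=\frac{2|\mathcal G|r^2}{Q\alpha^4}\qquad\text{satisfies}\qquad4r^2|\mathcal G|\,\varepsilon^{1/r}\le\alpha^2.\tag{4}$$

Asymptotic notation in this proof refers to $w\to\infty$.

*One block.* Let $q=\lfloor(\alpha2^w)^{1/r}\rfloor$. Independently draw $Q$ lists $S_1,\dots,S_Q$, each consisting of $q$ independent random columns of length $w$.

Fix $g$, a typical $z\in\{0,1\}^w$, and an ordered $r$-tuple of distinct lists. Let $Y$ count the ways to pick one entry from each of these lists so that the resulting array $A$ has $g(A)=z$ and $(g,A)$ is good. Then $\mathbb EY=\alpha-o(1)$, uniformly in $z$. We classify pairs of picks by the number $j$ of common entries and apply Lemma 2 with $m=w$:

$$\mathbb EY^2\le\mathbb EY+(\mathbb EY)^2+\sum_{j=1}^{r-1}\binom rj q^{2r-j}\,4^{-w}\,\theta^j\,2^{-\gamma w/2}=\alpha+\alpha^2+o(1).$$

Here we used $q^{2r}\le4^w$ and $\theta/q=O(1)$. By the Cauchy-Schwarz inequality, for large $w$,

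$$\Pr(Y>0)\ge\frac{\alpha}{1+\alpha}-o(1)\ge\alpha(1-\alpha).$$

Let $\rho(g,z)$ be the fraction of tuples $(j_1,\dots,j_r)\in[Q]^r$ for which $z=g(a_1,\dots,a_r)$ with some $a_i\in S_{j_i}$. At most a fraction $r^2/Q\le\alpha^2$ of the tuples repeat an index. Hence $\mathbb E\rho(g,z)\ge\alpha(1-2\alpha)$ for typical $z$. Tuples with no common index give independent events, so $\operatorname{Var}\rho(g,z)\le r^2/Q$. Chebyshev's inequality gives

$$\Pr(\rho(g,z)<\lambda)\le\frac{r^2}{Q\alpha^4}\qquad\text{for typical }z.$$

Let $U$ be the set of all $z$ such that $\rho(g,z)<\lambda$ for some $g$. By Lemma 1, its expected density is at most $\eta(r,w)+\varepsilon/2$, which is at most $\varepsilon$ for large $w$. Fix lists for which $U$ has density at most $\varepsilon$.

*All blocks.* Divide the $rw$ rows into $r$ blocks of length $w$. Apply Lemma 3 to $U$, once for each block and each $g\in\mathcal G$, and let $E$ be the union of the resulting pools. By (4), $|E|\le\alpha^22^w$.

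Take $K=Q^r$ colors, written as $c=(c^1,\dots,c^r)\in[Q]^r$, and define

$$P_c=(S_{c^1}\times\dots\times S_{c^r})\cup E,$$

where the $i$th factor supplies the entries in block $i$. Then $|P_c|\le\alpha(1+\alpha)2^w\le(1+\delta)\lambda2^w$.

Fix $g$ and $y$. If some block of $y$ lies in $U$, every tuple of colors solves $y$, because every pool contains $E$. Otherwise, choose the colors $c_1,\dots,c_r$ uniformly and independently. The tuples $(c_1^i,\dots,c_r^i)$, for $i=1,\dots,r$, are independent and uniform in $[Q]^r$. With probability at least $\lambda^r$, each of them can produce the corresponding block of $y$. Concatenating the columns that do so solves $y$. ■

The second step turns a guarantee of this kind into a shattered sample.

*Definition 2:* Let $\mathcal G$ have arity $N$. A *scheme* for $\mathcal G$ with length $n$ and parameters $(t,\beta,B)$ consists of a finite color set $C$, a distribution $\pi$ on $C$, pools $P_c\subseteq\{0,1\}^n$ of size at most $t$, and a collection $\mathcal R$ of at most $B$ subsets of $\mathcal G\times C^N$, such that

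- (S1) every $R\in\mathcal R$ has probability at least $\beta$ when $g$ is uniform in $\mathcal G$ and the $N$ colors are drawn independently from $\pi$;
- (S2) for every $y\in\{0,1\}^n$ there is $R\in\mathcal R$ all of whose members solve $y$.

The *loss* of the scheme is $\kappa=\log\big(t^N/(\beta2^n)\big)$.

A tuple solves at most $t^N$ labelings, so averaging gives

$$\beta2^n\le t^N.\tag{5}$$

*Theorem 2:* There is an absolute constant $N_0$ with the following property. Let $\mathcal G$ be regular of arity $N\ge N_0$, and suppose that it has a scheme with $n\ge N^{10}$, $\beta\ge2^{-N^2}$ and $B\le2^{N^2}$. Then every integer $d$ with $2^{N^7}\le d/t\le2^{N^7+1}$ satisfies

$$\mathrm{VC}(\mathcal G,d)\ \ge\ \log\frac{|\mathcal G|\,d^N}{N!}-\kappa-11\log N.$$

The proof uses Janson's inequality in the following form [18, Theorem 2.18]. Select the elements of a finite set independently, with arbitrary probabilities, and let $T_1,T_2,\dots$ be finitely many subsets. Put

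$$\mu=\sum_i\Pr(T_i\text{ is selected}),\qquad\Delta=\sum_{(i,j):\,T_i\cap T_j\ne\emptyset}\Pr(T_i\cup T_j\text{ is selected}),$$

where the second sum is over ordered pairs and includes $i=j$. Then the probability that no $T_i$ is entirely selected is at most $\exp(-\mu^2/\Delta)$.

*Proof:* Asymptotic notation refers to $N\to\infty$ and is uniform over all families and schemes. Define

$$M=\left\lfloor\left(1-\frac1N\right)\frac dt\right\rfloor,\qquad m=\left\lfloor\log\frac{\beta|\mathcal G|\binom MN}{N^{10}}\right\rfloor,\qquad\Lambda=|\mathcal G|\binom MN2^{-m}.$$

Then $m=(1+o(1))N^8$ and $N^{10}\le\beta\Lambda<2N^{10}$. We add $m$ new rows and use the notation of Section II for them, with $r=N$. By (3), $\eta=\exp(-\Theta(N^4))$. Also $2^m\le|\mathcal G|\binom MN\le(2eM)^N$, so

$$\theta=2^{m/N}\le6M.\tag{6}$$

*Random selection.* Select each triple $(i,c,a)\in[M]\times C\times\{0,1\}^m$ independently with probability $\pi(c)\nu(a)$. The expected number of selected triples is $M$. By Markov's inequality, at most $M$ are selected with probability at least $1/(M+1)$.

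Fix a typical $z\in\{0,1\}^m$ and a set $R\in\mathcal R$. A *witness* for $(z,R)$ is a set of $N$ triples $(i_l,c_l,a_l)$ with $i_1<\dots<i_N$ such that some $g\in\mathcal G$ satisfies

$$(g,c_1,\dots,c_N)\in R,\qquad g(A)=z,\qquad(g,A)\text{ is good},$$

where $A=(a_1,\dots,a_N)$. By (G1), this $g$ is unique. We apply Janson's inequality to the witnesses. By (S1) and the typicality of $z$,

$$\mu\ge\binom MN|\mathcal G|\,\beta\,(1-\eta)2^{-m}\ge N^{10}/2.$$

Consider ordered pairs of witnesses with exactly $j$ common triples, where $0<j<N$. Specify their two functions, the indices of the first witness, the $j$ indices of the common triples, and the other indices of the second witness. The number of choices is at most

$$|\mathcal G|^2\binom MN\binom Nj\binom M{N-j}\le|\mathcal G|^2\binom MN^2\binom Nj\left(\frac{2N}M\right)^j.$$

For each choice, we sum the product of the $2N-j$ selection probabilities over the admissible colors and columns. After dropping the constraints on colors, the color factors sum to 1. The sum over columns is then bounded by Lemma 2. Using (6),

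$$\Delta-\mu\le\Lambda^2\,2^{-\gamma m/2}\sum_{j=1}^{N-1}\binom Nj\left(\frac{2N\theta}M\right)^j\le\Lambda^2\,2^{-\gamma m/2}(1+12N)^N.$$

This is $o(1)$, because $\Lambda\le2N^{10}2^{N^2}$ and $\gamma m/2=(1+o(1))N^6/32$. Hence $\Delta\le2\mu$, and the probability that no witness for $(z,R)$ is selected is at most $\exp(-N^{10}/4)$.

For large $N$ we have $2^mB\exp(-N^{10}/4)<1/(M+1)$. We can therefore fix a selection of at most $M$ triples that contains a witness for every typical $z$ and every $R\in\mathcal R$.

*The sample.* For each selected triple $(i,c,a)$, take all columns $(a,a')\in\{0,1\}^{m+n}$ with $a'\in P_c$. This gives at most $Mt\le(1-1/N)d$ columns.

Let $(z,y)$ be a labeling with $z$ typical. Take $R$ for $y$ from (S2), and take a selected witness for $(z,R)$, with its function $g$. There are $a'_l\in P_{c_l}$ with $g(a'_1,\dots,a'_N)=y$. The columns $(a_l,a'_l)$ then realize $(z,y)$.

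The labelings with atypical $z$ are handled by Lemmas 1 and 3, since $m\le(m+n)/N$. By (5), $2^{n/N}\le2^Nt$. So the number of additional columns is at most

$$4N\eta^{1/N}\,2^{n/N}\,\theta\le24N2^N\eta^{1/N}Mt\le d/N,$$

where we used $\eta^{1/N}=\exp(-\Theta(N^3))$. Thus $\mathrm{VC}(\mathcal G,d)\ge m+n$.

Finally, $M-N\ge(1-2/N)d/t$ and $(1-2/N)^N\ge1/16$, so $\binom MN\ge(d/t)^N/(16\,N!)$. The definitions of $m$ and $\kappa$ now give

$$m+n\ge\log\frac{|\mathcal G|d^N}{N!}-\kappa-10\log N-5,$$

which proves the theorem. ■

## IV. VC-Dimension of Decision Rules and the Size of k-Bases

Let $\mathrm{OR}_r$ denote the disjunction of $r$ bits.

*Lemma 4:* For every $r\ge2$, the family $\{\mathrm{OR}_r\}$ is regular.

*Proof:* Take $p=1-2^{-1/r}$. Then (R1) holds and (R2) is vacuous. For (R3), write $g=\mathrm{OR}_r$, $\tau=|J|/r$ and $\xi=2^{1-\tau}-1\in(0,1)$.

The bits $X_J$ are all zero with probability $(1+\xi)/2$, and in that case $g(X)=0$ with probability $1/(1+\xi)$. Otherwise $g(X)=1$. Since $1-\tau=\log(1+\xi)$,

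$$\begin{aligned}\tau-I(g(X);X_J)&=\frac{1+\xi}2H_2\left(\frac1{1+\xi}\right)-\log(1+\xi)\\&=\frac{\xi\ln(1/\xi)-(1-\xi)\ln(1+\xi)}{2\ln2}.\end{aligned}$$

On $(0,1)$ we have $\ln(1/\xi)\ge(1-\xi)+(1-\xi)^2/2$ and $\ln(1+\xi)\le\xi-\xi^2/4$. So the numerator is at least $\xi(1-\xi)/4$. Moreover, $\xi\ge(1-\tau)\ln2$ and $1-\xi\ge\tau$. The whole expression is therefore at least $\tau(1-\tau)/8\ge1/(16r)\ge\gamma$. ■

Let $V(k,d)$ be the VC-dimension of disjunctions of at most $k$ out of $d$ features, without negations and with the empty disjunction allowed. Thus $V(k,d)\ge n$ exactly when $b(n,k)\le d$.

*Theorem 3:* As $\min(k,d/k)\to\infty$, both $V(k,d)$ and the VC-dimension of rules of length at most $k$ equal

$$k\left(\log\frac{ed}k+o(1)\right).$$

*Proof:* By De Morgan's law, the VC-dimension of rules is at least $V(k,d)$. Suppose that rules shatter $n$ points, and fix one of these points. A rule that accepts it uses only the $d$ literals that are true at it. Hence $2^{n-1}\le\sum_{i\le k}\binom di\le(ed/k)^k$. This proves the upper bounds, and it remains to bound $V(k,d)$ from below.

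*Fixed length.* Fix $\delta\in(0,1)$, and choose $r\ge2$ with $\log(e\sqrt r)\le\delta r$. Take $\lambda$, $K$ and the pools $P_c$ from Theorem 1 for $\{\mathrm{OR}_r\}$. For $k=rs$, we build a scheme for $\{\mathrm{OR}_k\}$ with $n=kw$ and $t=(1+\delta)\lambda2^w$.

Divide the rows into $s$ zones of length $rw$. The colors are the pairs $(u,c)\in[s]\times[K]$, with the uniform distribution. The pool of color $(u,c)$ consists of the columns of $P_c$, placed on zone $u$ and extended by zeros.

Let $y$ have restrictions $y_1,\dots,y_s$ to the zones. Let $R(y)$ consist of the tuples in which each $u\in[s]$ occurs in exactly $r$ colors, and the second coordinates of these $r$ colors, in order, solve $y_u$. Every member of $R(y)$ solves $y$. Using $(j/e)^j\le j!\le e\sqrt j\,(j/e)^j$, the probability of $R(y)$ is at least

$$\frac{k!}{(r!)^s\,s^k}\,\lambda^{k}\ \ge\ (e\sqrt r)^{-s}\lambda^k=:\beta.$$

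The set $R(y)$ is determined by $s$ subsets of $[K]^r$, so we may take $B=2^{sK^r}$. The loss is

$$\kappa=k\log(1+\delta)+s\log(e\sqrt r)\le3\delta k.$$

Both $\log(1/\beta)$ and $\log B$ are linear in $k$ and independent of $w$, so they are at most $k^2$ for large $s$. For fixed $s$ and every large $d$, we can choose $w$ so that $d/t$ lies in the range of Theorem 2, and this $w$ tends to infinity with $d$. Theorem 2 then gives

$$V(k,d)\ge k\log\frac{ed}k-\log(e\sqrt k)-3\delta k-11\log k.$$

Consequently there is $k_0$, depending only on $\delta$, such that

$$V(k_0,d)\ge k_0\left(\log\frac{ed}{k_0}-4\delta\right)\qquad\text{for all large }d.\tag{7}$$

*Arbitrary length.* Placing two bases on disjoint ground sets shows that

$$V(k_1+k_2,d_1+d_2)\ge V(k_1,d_1)+V(k_2,d_2).$$

Also $V(1,d)\ge\lfloor\log d\rfloor$. Write $k=qk_0+k'$ with $0\le k'<k_0$, and put $d'=\lfloor d/k\rfloor$. When $d/k$ is large, (7) gives

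$$V(k,d)\ge q\,V(k_0,k_0d')+k'\,V(1,d')\ge k\big(\log(ed')-4\delta\big)-3k_0.$$

This is at least $k(\log(ed/k)-5\delta)$ once $k$ and $d/k$ are large in terms of $\delta$. ■

*Theorem 4:* As $\min(k,n/k)\to\infty$, the smallest $k$-base of an $n$-element set has size

$$b(n,k)=\left(\frac1e+o(1)\right)k\,2^{n/k}.$$

*Proof:* Write $b=b(n,k)$. A base contains all singletons, so $b\ge n\ge k$. Then $2^n\le\sum_{i\le k}\binom bi\le(eb/k)^k$, which gives $b\ge(k/e)2^{n/k}$.

Conversely, fix $\varepsilon>0$ and put $d=\lceil(1+\varepsilon)(k/e)2^{n/k}\rceil$. Then $d/k\to\infty$, and Theorem 3 gives

$$V(k,d)\ge n+k\big(\log(1+\varepsilon)-o(1)\big)\ge n.$$

Hence $b\le d$. ■

*Corollary 1:* There is an absolute constant $C$ such that, for all $k\ge C$ and $n\ge Ck$, some $k$-base has fewer than $0.37$ times as many members as the canonical one. Moreover, for each $k\ge C$ and all large $n$, requiring the unions to be disjoint strictly increases the minimum size.

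*Proof:* The canonical base has at least $k(2^{n/k}-1)$ members and $1/e<0.37$, so the first claim follows from Theorem 4. By [12, Theorem 5], for fixed $k$ and $n\to\infty$, a family that generates every set as a disjoint union of at most $k$ members has size at least $(1-o(1))k2^{n/k}$. Comparison with Theorem 4 gives the second claim. ■

The first claim refutes the $k$-base conjecture. The second refutes the separate conjecture that disjointness does not affect the optimum [10, Conjecture 7].

## V. Generalization to Full Decision Trees

At every node, the value 0 leads to the left child and the value 1 to the right child. A node at depth $j$ thus has an address $u\in\{0,1\}^j$.

Let $r=2^h-1$. Consider the full trees of height $h$ on $r$ variables in which every variable is tested at exactly one node, and the two leaves below each bottom node have different labels. Let $\mathcal T_h$ be the family of functions that they compute.

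*Lemma 5:* Different trees of this kind compute different functions, so $|\mathcal T_h|=r!\,2^{(r+1)/2}$. For $h\ge2$, the family $\mathcal T_h$ is regular.

*Proof:* Every variable is relevant. Indeed, we can route the input to its node and make the two branches there give different outputs, since they use disjoint variables.

Fixing the root variable leaves $(r-1)/2$ relevant variables. Fixing any other variable leaves at least $(r+1)/2$, namely the root and all variables on the other side of the root. So the function determines the root variable and, by induction, the whole tree. This gives the count, which is at most $(2r)^r$.

Take $p=1/2$. The bottom node that is reached outputs an unbiased bit, which gives (R1). If two trees disagree at an input, they disagree on the subcube that fixes the at most $2h$ variables they read on it. This subcube has probability at least $(r+1)^{-2}\ge\gamma$, which gives (R2).

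For (R3), put $\psi=\mathbb E[(-1)^{g(X)}\mid X_J]$. The inequality $H_2(x)\ge4x(1-x)$ gives $I(g(X);X_J)\le\mathbb E\psi^2$. We show by induction on $h$ that

$$\mathbb E\psi^2\le\frac{|J|}{r+1}\qquad\text{for every }J\subsetneq[r].\tag{8}$$

For $h=1$, the set $J$ is empty and $\psi=0$. For $h>1$, let $\psi_0,\psi_1$ be the corresponding conditional expectations for the two subtrees of the root. They are independent and have mean zero. Let $J_i$ be the part of $J$ in subtree $i$. Put $f_i=1$ if $J_i$ contains all variables of that subtree, and $f_i=0$ otherwise. By induction, or trivially when $f_i=1$,

$$\mathbb E\psi_i^2\le\frac{2(|J_i|+f_i)}{r+1}.$$

If $J$ contains the root variable, then $f_0+f_1\le1$, and

$$\mathbb E\psi^2=\frac{\mathbb E\psi_0^2+\mathbb E\psi_1^2}2\le\frac{|J|-1+f_0+f_1}{r+1}\le\frac{|J|}{r+1}.$$

Otherwise $\psi=(\psi_0+\psi_1)/2$, and

$$\mathbb E\psi^2=\frac{\mathbb E\psi_0^2+\mathbb E\psi_1^2}4\le\frac{|J|+f_0+f_1}{2(r+1)}\le\frac{|J|}{r+1}.$$

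This proves (8). For nonempty $J$, the right side of (8) is at most $|J|/r-1/(r(r+1))\le|J|/r-\gamma$. ■

In the construction of [2], the upper nodes of a tree only route the points. The next lemma lets them fit labels as well.

*Lemma 6:* Let $\ell,v\ge1$ and $w_0,\dots,w_{\ell-1}\ge0$ be integers. Put

$$s=2^\ell,\qquad n=s(v-1)+\sum_{j<\ell}2^jw_j.$$

There are a map $a\mapsto\hat a$ from $\{0,1\}^v$ to $\{0,1\}^n$ and pools $L_j\subseteq\{0,1\}^n$ of size $2^{w_j}$ with the following property. For every $y\in\{0,1\}^n$, one can choose a column of $L_j$ for each node at depth $j<\ell$, and a labeling $y_u\in\{0,1\}^v$ for each $u\in\{0,1\}^\ell$, so that the following holds. If the subtree at each $u$ outputs $y_u$ on some columns of length $v$, then the whole tree outputs $y$ once each of those columns $a$ is replaced by $\hat a$.

*Proof:* Make a zone $Z_u$ of rows for every address $u$ with $|u|\le\ell$. It has $v-1$ rows if $|u|=\ell$, and $w_j$ rows if $|u|=j<\ell$.

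On every zone with $|u|=\ell$, the column $\hat a$ copies the first $v-1$ entries of $a$. On all other rows, it equals the last entry of $a$.

The pool $L_j$ has one column for each $x\in\{0,1\}^{w_j}$. On $Z_u$, this column is constantly $u_{j+1}$ if $|u|>j$, equals $x$ if $|u|=j$, and is zero if $|u|<j$.

Let $\chi(u)$ be the parity of the address $u$. For $|u|=\ell$, let $y_u$ be the restriction of $y$ to $Z_u$, followed by the bit $\chi(u)$. At a node $u$ of depth $j<\ell$, choose the column whose string $x$ is the restriction of $y$ to $Z_u$, with $\chi(u)$ added to each entry modulo 2.

A row of $Z_u$ with $|u|=\ell$ is routed to the subtree at $u$ and is labeled correctly there. Now consider a row of $Z_u$ with $|u|<\ell$, at which the chosen string has entry $x_i$. It is routed to the subtree with address $(u,x_i,0,\dots,0)$. That subtree sees the last entries of its columns, so it outputs the parity of its address. This parity is $\chi(u)\oplus x_i$, which is the required label. ■

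We will twice use the following estimate, where $h'=h-\ell$ is the height of the subtrees:

$$\sum_{j<\ell}2^j(h-j)=s\sum_{i=1}^{\ell}2^{-i}(h'+i)\le s(h'+2).\tag{9}$$

*Theorem 5:* As $\min(h,d-h)\to\infty$, the full decision tree with height $h$ and $N=2^h-1$ nodes, on $d$ binary features, has VC-dimension

$$F(h,d)=N\left(\log(d-h)+\frac12+o(1)\right).$$

*Proof:* Put $D=d-h$.

*Upper bound.* By removing redundant tests and padding, every function in the class can be computed by a full tree with no feature repeated along a path. A node at depth $j\le h-2$ then has $d-j$ choices. A bottom node with its two leaves computes a constant or one of $2(D+1)$ literals. Using $\log(1+x)\le2x$, the counting bound gives

$$F(h,d)\le2^{h-1}+\sum_{i=1}^h2^{h-i}\log(D+i+1)\le N\log D+2^{h-1}+\frac{6\cdot2^h}D.$$

*Lower bound for fixed height.* Fix $\delta\in(0,1/8)$. Choose $h_0\ge2$ such that $r=2^{h_0}-1$ satisfies $h_0+6\le\delta r$. Take $\lambda$, $K$ and the pools $P_c$ from Theorem 1 for $\mathcal T_{h_0}$, and put $t=(1+\delta)\lambda2^w$.

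Let $h=h_0+\ell$ and $s=2^\ell$, so that $N=rs+s-1$. Apply Lemma 6 with $v=rw$ and all $w_j=\lfloor\log t\rfloor$. This gives

$$n=s(rw-1)+(s-1)\lfloor\log t\rfloor.$$

We define a scheme for $\mathcal T_h$ with two kinds of colors. Each $c\in[K]$ has probability $rs/(NK)$ and the pool $\{\hat a:a\in P_c\}$. Each depth $j<\ell$ has a color of its own, with probability $2^j/N$ and the pool $L_j$.

Given $y$, take the labelings $y_u$ from Lemma 6. By Lemma 5, each $g\in\mathcal T_h$ has a unique tree. Let $g_u\in\mathcal T_{h_0}$ be the function of its subtree at $u\in\{0,1\}^\ell$, with the arguments renumbered in increasing order. Let $R(y)$ consist of the tuples $(g,c_1,\dots,c_N)$ such that

- each argument tested at a depth $j<\ell$ has the color of that depth, and
- for each $u\in\{0,1\}^\ell$, the arguments of the subtree at $u$ have colors in $[K]$ which, together with $g_u$, solve $y_u$.

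By Lemma 6, every member of $R(y)$ solves $y$. By Theorem 1, the probability of $R(y)$ is at least

$$\beta:=\lambda^{rs}\left(\frac{rs}N\right)^{rs}\prod_{j<\ell}\left(\frac{2^j}N\right)^{2^j}.$$

Since $N/(rs)\le1+1/r$ and $N<2^h$, estimate (9) gives

$$\log(1/\beta)\le rs\log(1/\lambda)+s(h_0+4).$$

The set $R(y)$ is determined by $s$ subsets of $\mathcal T_{h_0}\times[K]^r$, so we may take $\log B=s|\mathcal T_{h_0}|K^r$. The loss satisfies

$$\kappa=N\log t-n+\log(1/\beta)\le rs\log(1+\delta)+s(h_0+6)\le3\delta N.$$

Both $\log(1/\beta)$ and $\log B$ are $O(N)$, with constants depending only on $\delta$. As in the proof of Theorem 3, Theorem 2 therefore applies for every large $h$ and all $d\ge d_0(h)$. Since $|\mathcal T_h|/N!=2^{(N+1)/2}$, we obtain

$$\mathrm{VC}(\mathcal T_h,d)\ge N\left(\log d+\tfrac12-4\delta\right)\qquad\text{for all large }h\text{ and all }d\ge d_0(h).\tag{10}$$

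*Lower bound for arbitrary height.* Fix a height $h_1$ for which (10) holds and for which $r_1=2^{h_1}-1$ satisfies $h_1+7\le\delta r_1$. For $h>h_1$, now put $\ell=h-h_1$ and $s=2^\ell$, so that $N=r_1s+s-1$. Let

$$d'=\left\lfloor\frac{r_1D}{r_1+1}\right\rfloor,\qquad v=\mathrm{VC}(\mathcal T_{h_1},d'),\qquad w_j=\max\{0,\lfloor\log D\rfloor-(h-j)\}.$$

Apply Lemma 6, taking the columns for all the subtrees from one pool of at most $d'$ columns that shatters $v$ points. The total number of features is at most

$$d'+\sum_{j<\ell}2^{w_j}\le d'+\ell+\frac D{r_1+1}\le d.$$

When $D$ is large in terms of $h_1$, we have $d'\ge d_0(h_1)$ and $\log d'\ge\log D-2/r_1$. Also $w_j\ge\log D-1-(h-j)$. By (9) and (10),

$$\begin{aligned}F(h,d)&\ge s(v-1)+\sum_{j<\ell}2^jw_j\\&\ge r_1s\left(\log D+\tfrac12-4\delta\right)-3s+(s-1)\log D-s(h_1+3)\\&\ge N\left(\log D+\tfrac12-4\delta\right)-s(h_1+7)\\&\ge N\left(\log D+\tfrac12-5\delta\right).\end{aligned}$$

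The thresholds on $h$ and $D$ depend only on $\delta$, which was arbitrary. ■

## VI. Conclusion

We have given explicit formulas for the VC-dimension of decision rules and full decision trees on binary features, with an error of $o(1)$ per node. For monotone rules and for full trees, the counting bound is attained to this accuracy. In structural risk minimization over these classes, the logarithm of the number of hypotheses can therefore stand in for the VC-dimension. Reserving separate points for the separate conditions of a rule is not optimal, and for the same reason the conjecture of Frein, Lévêque and Sebő on $k$-bases is false.

The results are asymptotic, and the thresholds produced by the proofs are very large. In particular, they do not decide Erdős's original case $k=2$. It also remains open to find the least $k$ for which the canonical base can be beaten, and to reach the same accuracy for other tree structures and for continuous features.

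## References

[1] V. Vapnik, *The Nature of Statistical Learning Theory*. Springer, 1995.

[2] O. T. Yıldız, "VC-dimension of univariate decision trees," *IEEE Transactions on Neural Networks and Learning Systems*, vol. 26, no. 2, 2015.

[3] Y. Mansour, "Pessimistic decision tree pruning based on tree size," in *Proceedings of the 14th International Conference on Machine Learning*, 1997, pp. 195–201.

[4] H. U. Simon, "The Vapnik-Chervonenkis dimension of decision trees with bounded rank," *Information Processing Letters*, vol. 39, no. 3, pp. 137–141, 1991.

[5] N. Littlestone, "Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm," *Machine Learning*, vol. 2, pp. 285–318, 1988.

[6] T. Natschläger and M. Schmitt, "Exact VC-dimension of Boolean monomials," *Information Processing Letters*, vol. 59, 1996.

[7] J.-S. Leboeuf, F. LeBlanc, and M. Marchand, "Decision trees as partitioning machines to characterize their generalization properties," in *Advances in Neural Information Processing Systems*, vol. 33, 2020.

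[8] J.-S. Leboeuf, F. LeBlanc, and M. Marchand, "Generalization properties of decision trees on real-valued and categorical features," arXiv:2210.10781, 2022.

[9] Z. Füredi and G. O. H. Katona, "2-bases of quadruples," *Combinatorics, Probability and Computing*, vol. 15, pp. 131–141, 2006.

[10] Y. Frein, B. Lévêque, and A. Sebő, "Generating all sets with bounded unions," *Combinatorics, Probability and Computing*, vol. 17, pp. 641–660, 2008. Numbering follows the preprint "Optimizing diversity," arXiv:0711.2998.

[11] D. Ellis and B. Sudakov, "Generating all subsets of a finite set with disjoint unions," *Journal of Combinatorial Theory, Series A*, vol. 118, 2011. arXiv:1010.4877.

[12] D. Ellis, "Note on generating all subsets of a finite set with disjoint unions," arXiv:0811.3022, 2008.

[13] R. Ahlswede, "Multi-way communication channels," in *Proceedings of the 2nd International Symposium on Information Theory*, 1971, pp. 23–52.

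[14] Y. Steinberg, "Resolvability theory for the multiple-access channel," *IEEE Transactions on Information Theory*, vol. 44, no. 2, 1998.

[15] M. Krivelevich, B. Sudakov, and V. H. Vu, "Covering codes with improved density," *IEEE Transactions on Information Theory*, vol. 49, no. 7, 2003.

[16] A. A. Davydov, "Constructions and families of covering codes and saturated sets of points in projective geometry," *IEEE Transactions on Information Theory*, vol. 41, no. 6, 1995.

[17] N. Linial, M. Luby, M. Saks, and D. Zuckerman, "Efficient construction of a small hitting set for combinatorial rectangles in high dimension," *Combinatorica*, vol. 17, pp. 215–234, 1997.

[18] S. Janson, T. Łuczak, and A. Ruciński, *Random Graphs*. Wiley, 2000.
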